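\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[1]{\langle #1\rangle}

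\title{On the Sample Complexity of Lipschitz Two-Layer Networks:\\ Neurons Vs.\ Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-layer networks with unrestricted weights, constrained only through the Lipschitz constant of the function that they compute. For a width $\T$ and arbitrary element-wise Lipschitz activations $\sigma_j$, consider
\[
\HH_{\T,L}=\Big\{f(\x)=\sum_{j=1}^{\T}\sigma_j(\ip{\w_j,\x}) \;:\; f(0)=0,\ f\text{ is $L$-Lipschitz on }\R^d\Big\}.
\]
We prove that for every distribution on inputs of norm at most $B$, the sample complexity of $\HH_{\T,L}$ is
\[
\tilde O\left(\frac{L^2B^2\,\T}{\epsilon^2}\right).
\]
The bound is tight up to logarithmic factors, and it does not depend on the dimension, the weights or the activations. Earlier bounds with this dependence on the width needed either norm constraints or concentration of measure for the data. It follows that the law of robustness for two-layer networks holds, up to logarithms, for \emph{every} set of inputs. The bound remains true when $L$ controls only the mean squared gradient at Gaussian perturbations of the examples.

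Both the element-wise structure and the depth are essential. We construct a non-element-wise Lipschitz activation for which the sample complexity is linear in the number of \emph{parameters}, $\T d$, answering a question of \citet{DG24}. We also show that $O(1)$-Lipschitz ReLU networks of depth three shatter $\tilde\Omega(\T^2)$ points.
\end{abstract}

\section{Introduction}

Neural networks often generalize from far fewer examples than they have parameters. A leading approach to this phenomenon bounds the sample complexity by norms of the weights \citep{NTS15,BFT17,GRS18,DG19}. For a two-layer network $\x\mapsto\ip{\vv,\sigma(W\x)}$ on inputs of norm at most $B$, \citet{VSS22} showed that $\tilde O(\Lip(\sigma)^2B^2\|\vv\|^2\|W\|_F^2/\epsilon^2)$ examples suffice. \citet{DG24} extended this to a ball around an initialization, and showed that it matters that $\sigma$ acts element-wise. At width $\T$, the bound of \citet{VSS22} is at most
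\begin{equation}\label{eq:proxy}
\tilde O\left(\frac{\bar L^2B^2\T}{\epsilon^2}\right),\qquad\text{where }\bar L=\Lip(\sigma)\,\|\vv\|\,\|W\|.
\end{equation}
It thus counts the $\T$ neurons and not the $\T d$ parameters.

The product $\bar L$ is an upper estimate of the Lipschitz constant of the network. It can be arbitrarily loose, because neurons with large weights may cancel each other. One would like a bound in terms of the function that the network computes, especially as the sensitivity of a trained network to its input correlates with its generalization \citep{Novak18}. Bounds that use Jacobians or noise stability, such as those of \citet{AGNZ18} and \citet{WM19}, still contain norms of the weights.

The true Lipschitz constant has mostly been studied under the name \emph{law of robustness}. \citet{BLN21} conjectured that a two-layer network that fits $m$ random labels on spherical or Gaussian inputs has Lipschitz constant $\Omega(\sqrt{m/\T})$. Up to logarithms, this was proved by \citet{BS21} for polynomially bounded weights, and by \citet{Shmalo26} for arbitrary weights and piecewise-linear activations. See \citet{Peter26} for log-concave inputs. These results all rely on the input distribution. In the argument of \citet{BS21}, a union bound costs $\T d$, and concentration of measure returns a factor of $d$. For general distributions, \citet{WHZ23} obtain $\tilde\Omega(\sqrt{m/p})$ for models with $p$ polynomially bounded parameters, and here $p\approx\T d$.

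Our main result is that at depth two, no assumption on the distribution or on the weights is needed. The bound \eqref{eq:proxy} holds with the true Lipschitz constant in place of $\bar L$, for every element-wise Lipschitz activation and in every dimension. It even holds with a smaller quantity, which measures the gradient at noisy copies of the examples.

The proof is a multi-level compression argument, in the spirit of the Approximate Description Length (ADL) scheme of \citet{DG24}. That scheme treats the neurons independently, which is impossible when they cancel. We instead sample neurons in a correlated way, according to their directions, and show that the variance of this sampling is controlled by the gradient of the network alone.

We then show that the result stops at this model. \citet{DG24} gave a non-element-wise Lipschitz activation with sample complexity $\Omega(\T)$, and asked whether a lower bound linear in the number of parameters is possible. We prove that it is, even for networks that are $O(1)$-Lipschitz. With ReLU, one more hidden layer already brings the sample complexity up to the number of parameters, up to logarithms.

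\section{Preliminaries}

\subsection{Notations}

Vectors are bold and $\|\x\|$ is the Euclidean norm. For a matrix, $\|W\|$ is the spectral norm. For a scalar, vector, matrix or tensor, $\|\cdot\|_F$ is the Euclidean norm of the list of its entries. The tensor of all $k$th partial derivatives of $F$ is $\nabla^kF$, and $\Lip(F)$ is the Lipschitz constant of $F$ on its whole domain. We write $[z]_M$ for $z$ clipped to $[-M,M]$. A hat marks a random approximation.

Throughout, $\g$ is a standard Gaussian vector and $Z$ is a standard Gaussian scalar. The base of $\log$ is $2$. The symbols $\lesssim$, $O$ and $\Omega$ hide universal constants, and a tilde also hides logarithmic factors.

\subsection{The Two-Layer Model}

Let $\X_B=\{\x\in\R^d:\|\x\|\le B\}$. Let $\NN_\T$ be the set of all functions
\begin{equation}\label{eq:model}
f(\x)=\sum_{j=1}^\T\sigma_j(\ip{\w_j,\x}),
\end{equation}
where the $\w_j$ are unit vectors and each $\sigma_j:\R\to\R$ is Lipschitz, with any finite constant. Weight norms, biases and output weights can be absorbed into the $\sigma_j$. So $\NN_\T$ contains every two-layer network of width $\T$ with an element-wise Lipschitz activation, and it allows the activations to be learned. Put
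\[
\HH_{\T,L}=\{f\in\NN_\T: f(0)=0,\ \Lip(f)\le L\}.
\]

For a distribution $\DD$ of inputs, define the \emph{sensitivity} of $f$ by
\[
\Sens_\DD(f)^2=\E_{\x\sim\DD}\ \sup_{t>0}\ \E_\g\big\|\nabla f(\x+\sqrt t\,\g)\big\|^2 .
\]
The gradient exists almost everywhere, and $\Sens_\DD(f)\le\Lip(f)$. For a list of points $A=(\x_1,\dots,\x_m)$, the notation $\Sens_A$ refers to the uniform distribution on $A$.

\subsection{Rademacher Complexity and Counting}

The Rademacher complexity of a class $\FF$ on $A$ is $\Rad_A(\FF)=\E\sup_{f\in\FF}\frac1m\sum_i\xi_if(\x_i)$, where the $\xi_i$ are independent uniform signs. It bounds the generalization gap for bounded Lipschitz losses, and it does not increase when $1$-Lipschitz maps are applied to the values $f(\x_i)$ \citep[Chapter 26]{SB14}.

\begin{lemma}[Dudley's bound; see \citealp{BFT17}]\label{lem:dudley}
Let $\FF$ take values in $[-1,1]$. Let $M(\epsilon)$ be the largest size of a subset of $\FF$ in which $\frac1m\sum_i(f(\x_i)-f'(\x_i))^2>\epsilon^2$ for all distinct $f,f'$. For $m\ge2$,
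\[
\Rad_A(\FF)\lesssim\frac1m+\frac1{\sqrt m}\int_{1/m}^1\sqrt{\ln M(\epsilon)}\,d\epsilon .
\]
\end{lemma}

\begin{lemma}[\citealp{Warren68,PR93}]\label{lem:warren}
There is a universal $C$ such that $N\ge1$ real polynomials of degree at most $k\ge1$ in $P$ variables attain at most $(CNk)^P$ sign patterns in $\{-,0,+\}^N$.
\end{lemma}

\subsection{Gaussian Smoothing}

In any dimension, let $Q_tF(\x)=\E F(\x+\sqrt t\,\g)$. Then $Q_tQ_u=Q_{t+u}$ and $\partial_tQ_tF=\frac12\Delta Q_tF$. Smoothing a network \eqref{eq:model} keeps its directions and replaces each $\sigma_j$ by $Q_t\sigma_j$.

We use three standard facts on Hermite expansions \citep[see][Chapter 11]{OD14}. First, let $F$ be a scalar or vector function of at most polynomial growth. Its Hermite component of degree $k$ under $N(\x,tI)$ has squared norm $\frac{t^k}{k!}\|\nabla^kQ_tF(\x)\|_F^2$. In particular,
\begin{equation}\label{eq:parseval}
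\sum_{k\ge0}\frac{t^k}{k!}\,\|\nabla^kQ_tF(\x)\|_F^2=\E\|F(\x+\sqrt t\,\g)\|_F^2 .
\end{equation}
Second, a Lipschitz $F:\R^d\to\R$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var\big(F(\x+\sqrt t\,\g)\big)\le t\,\E\|\nabla F(\x+\sqrt t\,\g)\|^2 .
\end{equation}
Third, let $\phi:\R\to\R$ be smooth with $\phi,\phi',\phi''$ bounded, and let $\phi_k$ be its coefficients in the orthonormal Hermite basis. For unit vectors $\w,\w'$,
\begin{equation}\label{eq:kernel}
\E\,\phi(\ip{\g,\w})\phi(\ip{\g,\w'})=\sum_{k\ge0}\phi_k^2\ip{\w,\w'}^k,
\qquad
\sum_{k\ge0}k^2\phi_k^2=\E\,\phi'(Z)^2+\E\,\phi''(Z)^2 .
\end{equation}

\subsection{Strong Shattering}

We say that $\FF$ \emph{strongly shatters} $\x_1,\dots,\x_m$ if for every $\y\in\{\pm1\}^m$ some $f\in\FF$ has $y_if(\x_i)\ge1$ for all $i$. This is the notion used by \citet{DG24}, with all thresholds equal to zero. It implies that the sample complexity at a small constant accuracy is $\Omega(m)$.

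\section{Results and Contributions}

The main theorem bounds the capacity of two-layer networks by their width and their sensitivity.

\begin{theorem}\label{thm:upper}
For all $d,\T\ge1$, all $L,B>0$, and every list $A$ of $m\ge2$ points of $\X_B$,
\[
\Rad_A\big(\{[f]_{LB}: f\in\NN_\T,\ \Sens_A(f)\le L\}\big)\ \lesssim\ LB\sqrt{\frac{\T}{m}}\,\log^4m .
\]
In particular, the same bound holds for $\Rad_A(\HH_{\T,L})$, and $\HH_{\T,L}$ has sample complexity $\tilde O(L^2B^2\T/\epsilon^2)$ under every distribution on $\X_B$.
\end{theorem}

The second statement follows from the first because functions in $\HH_{\T,L}$ are bounded by $LB$ on $\X_B$. We make four comments.

First, the bound is tight up to the logarithm, already for ReLU. This follows from the lower bound of \citet{VSS22} for spectrally bounded networks, of which the following is a short version. Let $d=m$ be a power of two, and let $W$ consist of $k\le m$ rows of an orthogonal matrix with entries $\pm1/\sqrt m$. For $\y\in\{0,1\}^m$, the function $f_\y(\x)=k^{-1/2}\|W\,\mathrm{diag}(\y)\,\x\|_1$ is a $1$-Lipschitz ReLU network of width $2k$, and $f_\y(\e_i)=y_i\sqrt{k/m}$. These functions have Rademacher complexity $\frac12\sqrt{k/m}$.

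Second, the theorem cannot be obtained by rewriting the network with small weights. A sawtooth with slopes $\pm1$ and $\Theta(\T)$ kinks is $1$-Lipschitz, but each of its ReLU representations has $\|\vv\|\|W\|_F=\Omega(\T)$. Norm-based bounds therefore give only $\T^2/\epsilon^2$. Also, a reference network $f^0\in\NN_\T$ can be included at no cost. Since $f-f^0\in\NN_{2\T}$, it suffices to bound $\Lip(f-f^0)$.

Third, the theorem gives a generalization bound whose hypothesis involves only gradients at noisy unlabeled examples. Write $\ell_\DD$ and $\ell_S$ for the population loss and the empirical loss.

\begin{corollary}\label{cor:gen}
Let $LB\ge1$, let $\DD$ be any distribution on $\X_B\times\mathcal Y$, and let $\ell:\R\times\mathcal Y\to[0,1]$ be $1$-Lipschitz in its first argument. With probability at least $1-\delta$ over $S\sim\DD^m$, every $f\in\NN_\T$ with $\Sens_S(f)\le L$ and $\Sens_\DD(f)\le L$ satisfies
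\[
\ell_\DD([f]_1)-\ell_S([f]_1)\ \lesssim\ LB\sqrt{\frac\T m}\,\log^4m+\sqrt{\frac{\ln(2/\delta)}m}.
\]
\end{corollary}

Last, the law of robustness for two-layer networks holds for arbitrary inputs. They may be sparse, clustered, or chosen by an adversary.

\begin{corollary}\label{cor:law}
There is a universal $c>0$ with the following property. Let $A=(\x_1,\dots,\x_m)$ be any $m\ge2$ points of $\X_1$, let $y_1,\dots,y_m$ be independent uniform signs, and suppose that
\[
L:=\frac{c}{\log^4m}\sqrt{\frac m\T}\ \ge\ 1 .
\]
With probability at least $1-e^{-m/8}$, every $f\in\NN_\T$ with $y_if(\x_i)\ge1$ for all $i$ has $\Lip(f)\ge\Sens_A(f)>L$.
\end{corollary}

For two-layer networks, this improves the distribution-free bound of \citet{WHZ23} by a factor of $\sqrt d$, up to logarithms, and removes their restriction on the weights.

In \citet{BS21} the factor $d$ is saved by the distribution, so the saving applies to any architecture. Here it is saved by the architecture. The next two theorems show that it is lost once the architecture is enlarged.

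\begin{theorem}\label{thm:lower}
For all sufficiently large $d$ and all $d\le\T\le e^{d/40}$, there is an $O(1)$-Lipschitz map $\Psi:\R^\T\to\R^\T$ such that the class
\[
\big\{\x\mapsto\ip{\e_1,\Psi(W\x)}: W\in\R^{\T\times d},\ \|W\|\le1\big\}
\]
strongly shatters $\Omega(\T d)$ points of $\X_1$.
\end{theorem}

These matrices have $\|W\|_F\le\sqrt d$. This is the regime in which \citet{DG24} shatter $\Theta(\T)$ points, so the theorem answers their question. The order $\T d$ is optimal, since the spectral ball has an $\eta$-net in spectral norm of size $(3/\eta)^{\T d}$. Every function in the class is $O(1)$-Lipschitz, so for an element-wise $\Psi$, Theorem~\ref{thm:upper} would allow only $\tilde O(\T)$ shattered points.

\begin{theorem}\label{thm:deep}
For every $n\ge2$, the $17$-Lipschitz ReLU networks on $\R^{2n}$ with two hidden layers, of widths $O(n\log n)$ and $n$, strongly shatter $n^2$ points of $\X_1$.
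\end{theorem}

At width $\T$ this is $\Omega(\T^2/\log^2\T)$ points, which matches parameter counting \citep{BHLM19} up to logarithms.

\section{Proof of Theorem~\ref{thm:upper}}

Replacing $f$ by $f(B\,\cdot)/(LB)$, we may assume that $L=B=1$. We may also assume that $\T\le m$, as otherwise the bound is trivial. For $a\ge0$ and a function $F$ with scalar or tensor values, let
\[
\|F\|_{(a)}^2=\frac1m\sum_{i=1}^m\E\|F(\x_i+\sqrt a\,\g)\|_F^2 .
\]
Thus $\|\cdot\|_{(0)}$ is the empirical norm on $A$. By Jensen's inequality, $\|Q_uF\|_{(a)}\le\|F\|_{(a+u)}$.

Fix $f$ as in \eqref{eq:model} with $\Sens_A(f)\le1$, so that $\|\nabla f\|_{(a)}\le1$ for all $a>0$. Applying \eqref{eq:parseval} to $\nabla f$ and averaging over the center gives
\begin{equation}\label{eq:deriv}
\|\nabla^{k+1}Q_uf\|_{(a)}\le\sqrt{k!}\;u^{-k/2}\qquad(k\ge0,\ a\ge0,\ u>0).
\end{equation}
Smoothing introduces a bias. The Hessian of $Q_uf$ has rank at most $\T$, so $|\Delta Q_uf|\le\sqrt\T\,\|\nabla^2Q_uf\|_F$. Hence
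\begin{equation}\label{eq:bias}
\|f-Q_tf\|_{(0)}\le\frac12\int_0^t\sqrt{\T/u}\,du=\sqrt{\T t}.
\end{equation}

We will see that $O(1/t)$ real numbers per neuron describe a network smoothed at variance $t$, with error about $\sqrt t$. This alone is not enough. By \eqref{eq:bias} we would need $t\approx\epsilon^2/\T$, for a total of $\T^2/\epsilon^2$ numbers. We therefore split $f$ into scales $t\approx2^{-s}\epsilon^2$, and at scale $s$ we keep only a $2^{-s}$ fraction of the neurons. Each scale then costs about $\T/\epsilon^2$ numbers.

\subsection{Sampling Neurons}

Fix $t>0$, and let
\[
b=(Q_t-Q_{4t})f=\sum_j\beta_j(\ip{\w_j,\cdot}),\qquad\beta_j=(Q_t-Q_{4t})\sigma_j .
\]
Sampling the neurons of $b$ independently has variance proportional to $\sum_j\beta_j(\ip{\w_j,\x})^2$, which our assumption does not bound. Our sampling will involve instead the tensors
\[
R_k(\x)=\sum_{j=1}^\T\beta_j(\ip{\w_j,\x})\,\w_j^{\otimes k}.
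\]
For even $k$ these are, up to sign, higher-order Riesz transforms of $b$, and they depend only on the function $f$. Dimension-free $L^p$ bounds for Riesz transforms are classical \citep{DR85}. We need the following local bound, which is the only place where the terms of \eqref{eq:model} are separated from each other.

\begin{lemma}\label{lem:riesz}
For every even $k\ge2$ and every $a\ge0$, we have $\|R_k\|_{(a)}\le k\sqrt t$ and $\|\nabla R_k\|_{(a)}\le k$.
\end{lemma}

\begin{proof}
Let $M_v(\x)=\sum_j(Q_v\sigma_j)''(\ip{\w_j,\x})\,\w_j^{\otimes k}$. The heat equation gives $R_k=-\frac12\int_t^{4t}M_v\,dv$. Since $\frac12\int_t^{4t}v^{-1/2}dv=\sqrt t$ and $\frac12\int_t^{4t}v^{-1}dv\le1$, it suffices to prove
\begin{equation}\label{eq:Mv}
\|M_v\|_{(a)}\le k\,v^{-1/2},\qquad\|\nabla M_v\|_{(a)}\le k\,v^{-1}.
\end{equation}
If $k=2$, then $M_v=\nabla^2Q_vf$, and this follows from \eqref{eq:deriv}.

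Let $k=2r+2$ with $r\ge1$. Fix $j$ and $z\in\R$, and put $\psi(u)=(Q_u\sigma_j)''(z)$. Its $n$th derivative is $\psi^{(n)}(u)=2^{-n}(Q_u\sigma_j)^{(2n+2)}(z)$. Applying \eqref{eq:parseval} to the bounded function $\sigma_j'$ shows that $u^{n+1/2}|\psi^{(n)}(u)|$ is bounded in $u$. So we may integrate by parts with no boundary terms at infinity, and get
\[
\psi(v)=\frac{(-1)^r}{(r-1)!}\int_v^\infty(u-v)^{r-1}\psi^{(r)}(u)\,du .
\]
Take $z=\ip{\w_j,\x}$, multiply by $\w_j^{\otimes k}$, and sum over $j$. The order of the derivative now equals the order of the tensor, so the sum is a derivative of $Q_uf$:
\[
M_v=\frac{(-1)^r}{2^r(r-1)!}\int_v^\infty(u-v)^{r-1}\,\nabla^kQ_uf\,du .
\]
The same decay estimate lets us differentiate in $\x$ under the integral. For $\alpha>0$,
\[
\int_v^\infty(u-v)^{r-1}u^{-r-\alpha}\,du=v^{-\alpha}\,\frac{(r-1)!\,\Gamma(\alpha)}{\Gamma(r+\alpha)}.
\]
Use this with $\alpha=\frac12$ and $\alpha=1$, together with \eqref{eq:deriv} and the triangle inequality. We obtain
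\[
\|M_v\|_{(a)}\le\frac{\sqrt{(2r+1)!}}{(2r-1)!!}\,v^{-1/2},
\qquad
\|\nabla M_v\|_{(a)}\le\frac{\sqrt{(2r+2)!}}{(2r)!!}\,v^{-1}.
\]
As $n!\le(n!!)^2$, the two fractions are at most $2r+1$ and $2r+2$. This proves \eqref{eq:Mv}.
\end{proof}

We now keep the neurons whose directions have a large inner product with one Gaussian vector, as in the rounding scheme of \citet{KMS98}.

\begin{lemma}\label{lem:sample}
For every $p\in(0,1]$ there is a random network $\hat b$ of the form \eqref{eq:model}, with at most $\T$ neurons and at most $p\T$ in expectation, such that for all $a\ge0$,
\[
\E\|\hat b-b\|_{(a)}^2\lesssim\frac{t\ln^2(e/p)}p,
\qquad
\E\|\nabla\hat b\|_{(a)}^2\lesssim\frac{\ln^2(e/p)}p .
\]
\end{lemma}

\begin{proof}
Choose $\tau$ with $\Pr(|Z|\ge\tau)=p/4$. Then $1\le\tau^2\le2\ln(8/p)$. Fix a smooth nondecreasing $\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
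\[
\phi(z)=\frac1\kappa\,\eta\big(\tau(|z|-\tau)\big),\qquad\text{where }\kappa=\E\,\eta\big(\tau(|Z|-\tau)\big).
\]
For $z\ge1$, the tail $\Pr(|Z|\ge z)$ is within a constant factor of $e^{-z^2/2}/z$. Hence $\kappa\ge\Pr(|Z|\ge\tau+1/\tau)=\Omega(p)$. The function $\phi$ is even and has mean $1$, so $\phi_0=1$ and $\phi_k=0$ for odd $k$. Its first two derivatives vanish on $[-\tau,\tau]$ and are $O(\tau^2/p)$ elsewhere. By \eqref{eq:kernel},
\begin{equation}\label{eq:phi}
\sum_kk^2\phi_k^2\lesssim\frac{\tau^4}p\lesssim\frac{\ln^2(e/p)}p .
\end{equation}

Draw a standard Gaussian vector $\g'$, and set
\[
\hat b(\x)=\sum_j\phi(\ip{\g',\w_j})\,\beta_j(\ip{\w_j,\x}).
\]
Each neuron survives with probability at most $p$. Since $\ip{\w,\w'}^k=\ip{\w^{\otimes k},\w'^{\otimes k}}$, equation \eqref{eq:kernel} gives, for every $\x$,
\begin{align*}
\E\big(\hat b(\x)-b(\x)\big)^2&=\sum_{k\ge2\text{ even}}\phi_k^2\,\|R_k(\x)\|_F^2,\\
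\E\|\nabla\hat b(\x)\|^2&=\|\nabla b(\x)\|^2+\sum_{k\ge2\text{ even}}\phi_k^2\,\|\nabla R_k(\x)\|_F^2 .
\end{align*}
Average over $\x$, and apply Lemma~\ref{lem:riesz} and \eqref{eq:phi}. The remaining term satisfies $\|\nabla b\|_{(a)}\le2$, by \eqref{eq:deriv}.
\end{proof}

\subsection{Describing a Smoothed Neuron}

A neuron consists of a direction and an activation. The next two lemmas reduce each of them to $O(1/t)$ numbers. The first is a form of the random projection argument for margins \citep{AV06}, arranged so that the error is exactly Gaussian.

\begin{lemma}\label{lem:subspace}
Let $t\in(0,1]$, and let $D\ge16/t$ be an integer. There are jointly distributed vectors $\hat\x_1,\dots,\hat\x_m$ with $\hat\x_i\sim N(\x_i,tI)$ whose span has dimension at most $D$, with probability at least $1-(m+2)e^{-D/32}$.
\end{lemma}

\begin{proof}
Let $G$ be a $d\times D$ standard Gaussian matrix, independent of $Z$. Write $\x_i=\|\x_i\|\uu_i$ with $\|\uu_i\|=1$, and put $\zeta_i=\|\x_i\|/\sqrt t+Z$. Choose a unit vector $\vv_i\in\R^D$, as a measurable function of $(G^\top\uu_i,Z)$, so that $\ip{G^\top\uu_i,\vv_i}=\zeta_i$ whenever $\|G^\top\uu_i\|\ge|\zeta_i|$. Define
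\[
\hat\x_i=\sqrt t\,\big(\zeta_i\uu_i+(I-\uu_i\uu_i^\top)G\vv_i\big).
\]
The matrix $(I-\uu_i\uu_i^\top)G$ is independent of $(G^\top\uu_i,Z)$. So $(I-\uu_i\uu_i^\top)G\vv_i$ is a standard Gaussian on $\uu_i^\perp$, independent of $Z$. Hence $\hat\x_i\sim N(\x_i,tI)$.

If $\|G^\top\uu_i\|\ge|\zeta_i|$, then $\hat\x_i=\sqrt t\,G\vv_i$ lies in the column space of $G$. Since $1/\sqrt t\le\sqrt D/4$, this holds for all $i$ unless $|Z|>\sqrt D/4$ or some $\|G^\top\uu_i\|^2$ is below $D/4$. By the Gaussian and $\chi^2$ tail bounds, these two events have probability at most $2e^{-D/32}$ and $me^{-D/32}$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $H\in\NN_q$ have directions $\w_1,\dots,\w_q$, let $t>0$, and let $F=Q_tH$. Let $\Pi F$ be the orthogonal projection of $F$ in $L^2(N(\x_1,tI))$ onto the polynomials of degree at most $D$. Then $\Pi F=\sum_{j\le q}\pi_j(\ip{\w_j,\cdot})$ for univariate polynomials $\pi_j$ of degree at most $D$. Moreover, for any jointly distributed $\hat\x_i\sim N(\x_i,tI)$,
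\[
\E\Big(\frac1m\sum_i(F-\Pi F)(\hat\x_i)^2\Big)^{1/2}\le m\,e^{2/t}\,2^{-D/2}\sqrt{2t}\;\|\nabla H\|_{(2t)} .
\]
\end{lemma}

\begin{proof}
In an orthonormal basis that contains $\w_j$, the Hermite expansion of the $j$th neuron involves only that coordinate. This proves the first statement.

The squared norm of the degree $k$ component of $F$ under $N(\x_1,tI)$ is $\frac{t^k}{k!}\|\nabla^kQ_{2t}H(\x_1)\|_F^2$. This is $2^{-k}$ times the corresponding quantity for $H$ under $N(\x_1,2tI)$. Summing over $k>D$ and using \eqref{eq:poincare},
\[
\E\,(F-\Pi F)(\hat\x_1)^2\le2^{-D}\,\Var\big(H(\x_1+\sqrt{2t}\,\g)\big)\le2^{-D}\cdot2tm\,\|\nabla H\|_{(2t)}^2 .
\]
The density of $N(\x_i,tI)$ relative to $N(\x_1,tI)$ has second moment $e^{\|\x_i-\x_1\|^2/t}\le e^{4/t}$. By Cauchy--Schwarz, for every $i$,
\[
\E|(F-\Pi F)(\hat\x_i)|\le e^{2/t}\,2^{-D/2}\sqrt{2tm}\;\|\nabla H\|_{(2t)}.
\]
Finally, use $(\frac1m\sum_iz_i^2)^{1/2}\le m^{-1/2}\sum_i|z_i|$.
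\end{proof}

\subsection{The Compression Scheme}

Fix $\epsilon\in[1/m,1]$. Let $\lambda=\log m$ and $J=\lceil\log\T\rceil$, so that $J+1\le3\lambda$. Let $K\ge16$ be a universal constant, to be chosen below. For $s=0,\dots,J$, put
\[
t_s=2^{-s}\frac{\epsilon^2}{K\lambda^4},\qquad D_s=\lceil K/t_s\rceil .
\]
Let $b_0=Q_{t_0}f$, and let $b_s=(Q_{t_s}-Q_{4t_s})f$ for $s\ge1$. Since $6t_s=3t_{s-1}$, we have the telescoping identity
\begin{equation}\label{eq:telescope}
Q_{3t_J}f=\sum_{s=0}^JQ_{2t_s}b_s .
\end{equation}
We build a random function $\hat f$ on $A$ as follows, treating repeated points of $A$ as distinct.
\begin{itemize}
\item For each $s$, draw $\hat\x_{s,1},\dots,\hat\x_{s,m}$ by Lemma~\ref{lem:subspace}, with parameters $t_s$ and $D_s$. These points do not depend on $f$.
\item Set $\hat b_0=b_0$. For $s\ge1$, draw $\hat b_s$ by Lemma~\ref{lem:sample}, with $t=t_s$ and $p=2^{-s}$, independently of the points. Let $q_s$ be the number of neurons of $\hat b_s$.
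\item Let $F_s=Q_{t_s}\hat b_s$, and let $\Pi F_s$ be as in Lemma~\ref{lem:poly}, with parameters $t_s$ and $D_s$.
\item Output $\hat f(\x_i)=\sum_{s=0}^J\Pi F_s(\hat\x_{s,i})$.
\end{itemize}
The \emph{size} of the output is $P=\sum_sq_s(2D_s+1)$.

\begin{claim}\label{clm:scheme}
For a suitable $K$, there is an integer $P^*\lesssim\T\lambda^5/\epsilon^2$, independent of $f$, such that the following hold together with probability at least $1/2$:
\begin{enumerate}
\item $\|\hat f-f\|_{(0)}\le\epsilon/10$;
\item $P\le P^*$;
\item for every $s$, the span of $\hat\x_{s,1},\dots,\hat\x_{s,m}$ has dimension at most $D_s$.
\end{enumerate}
\end{claim}

\begin{proof}
Since $2^st_s=t_0$, Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:level}
\E\|\hat b_s-b_s\|_{(2t_s)}^2\lesssim t_0\lambda^2,
\qquad
t_s\,\E\|\nabla\hat b_s\|_{(2t_s)}^2\lesssim t_0\lambda^2 ,
\end{equation}
with constants that do not depend on $K$. For $s=0$ these bounds hold by \eqref{eq:deriv}. We pass from $Q_{2t_s}b_s(\x_i)$ to $\Pi F_s(\hat\x_{s,i})$ in three steps.

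First, replace $b_s$ by $\hat b_s$. The error satisfies $\|Q_{2t_s}(\hat b_s-b_s)\|_{(0)}\le\|\hat b_s-b_s\|_{(2t_s)}$.

Second, replace $Q_{2t_s}\hat b_s(\x_i)=Q_{t_s}F_s(\x_i)$ by $F_s(\hat\x_{s,i})$. Given $\hat b_s$, the former is the mean of the latter. By \eqref{eq:poincare}, the conditional mean squared error, averaged over $i$, is at most
\[
t_s\|\nabla F_s\|_{(t_s)}^2\le t_s\|\nabla\hat b_s\|_{(2t_s)}^2 .
\]

Third, replace $F_s$ by $\Pi F_s$. We have $m\le2^{1/t_s}$ and $D_s\ge16/t_s$, so $m\,e^{2/t_s}2^{-D_s/2}\le1$. By Lemma~\ref{lem:poly}, the empirical norm of the error has conditional expectation at most $\sqrt{2t_s}\,\|\nabla\hat b_s\|_{(2t_s)}$.

By \eqref{eq:level}, each of the three errors has expected empirical norm $O(\lambda\sqrt{t_0})$. By \eqref{eq:bias} and $2^J\ge\T$, we also have $\|f-Q_{3t_J}f\|_{(0)}\le\sqrt{3t_0}$. Summing over $s$ in \eqref{eq:telescope},
\[
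\E\|\hat f-f\|_{(0)}\lesssim\lambda^2\sqrt{t_0}=\epsilon/\sqrt K .
\]
For large $K$ the expectation is at most $\epsilon/100$, so item 1 fails with probability at most $1/10$.

Since $D_s\ge K^2\lambda^4$, Lemma~\ref{lem:subspace} and a union bound show that item 3 also fails with probability at most $1/10$ when $K$ is large. Fix such a $K$. Then
\[
\E P\le\sum_{s=0}^J2^{-s}\T(2D_s+1)\lesssim\frac{\lambda\T}{t_0}\lesssim\frac{\T\lambda^5}{\epsilon^2}.
\]
Let $P^*$ be ten times the sum in this display, rounded up. By Markov's inequality, item 2 fails with probability at most $1/10$.
\end{proof}

The numbers that describe $\hat f$ may be arbitrarily large, so we cannot encode them with few bits. We count the possible outputs instead.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f^1,\dots,f^M\in\NN_\T$ have sensitivity at most $1$ on $A$, and suppose that the functions $[f^n]_1$ are pairwise more than $\epsilon$ apart in $\|\cdot\|_{(0)}$. Run the scheme on all of them, using the same points $\hat\x_{s,i}$. By Claim~\ref{clm:scheme}, there is an outcome in which items 1--3 hold for at least $M/2$ of the functions. Fix this outcome.

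For each of these functions, clip the values of $\hat f^n$ to $[-1,1]$, and round them down to multiples of $\epsilon/10$. The result is within $\epsilon/5$ of $[f^n]_1$. So different functions give different rounded vectors.

It remains to count the rounded vectors. There are at most $(\T+1)^{J+1}$ choices of $(q_0,\dots,q_J)$. Fix one of size at most $P^*$. By item 3, the values of a neuron of $\Pi F_s$ at the points $\hat\x_{s,i}$ are determined by $2D_s+1$ numbers: at most $D_s$ coordinates for the projection of its direction onto their span, and $D_s+1$ coefficients for its polynomial. Thus each $\hat f(\x_i)$ is a fixed polynomial of degree at most $D_J+1$ in a common set of at most $P^*$ real variables.

The rounded vector is determined by comparing these $m$ polynomials with $O(1/\epsilon)$ thresholds. Both $D_J$ and $1/\epsilon$ are $m^{O(1)}$, so Lemma~\ref{lem:warren} gives
\[
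\ln M\lesssim(J+1)\ln(\T+1)+P^*\lambda\lesssim\frac{\T\lambda^6}{\epsilon^2}.
\]
By Lemma~\ref{lem:dudley}, the Rademacher complexity is at most a constant times
\[
\frac1m+\sqrt{\frac\T m}\,\lambda^3\int_{1/m}^1\frac{d\epsilon}\epsilon\ \lesssim\ \sqrt{\frac\T m}\,\log^4m .\qedhere
\]
\end{proof}

\subsection{The Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Assume that $m\ge2$. Let $E$ be the event that some $f$ satisfying the two hypotheses has a gap larger than $\epsilon+1/\sqrt m$. Given $S\in E$ and such an $f$, draw an independent $S'\sim\DD^m$. By Markov's inequality, $\Sens_{S'}(f)\le2L$ with probability at least $3/4$. By Chebyshev's inequality, $\ell_{S'}([f]_1)\ge\ell_\DD([f]_1)-1/\sqrt m$ with probability at least $3/4$. Hence
\[
\Pr(E)\le2\Pr\Big(\sup_{f\in\NN_\T:\ \Sens_{S\cup S'}(f)\le2L}\ \ell_{S'}([f]_1)-\ell_S([f]_1)>\epsilon\Big),
\]
where $S\cup S'$ is the concatenated sample.

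The range of this supremum is unchanged when the $i$th examples of $S$ and $S'$ are swapped. So we may fix $S$ and $S'$ and swap each pair independently with probability $1/2$. Every $f$ in the range has sensitivity at most $3L$ on each of $S$ and $S'$. Also, $\ell([f]_1,y)$ is a $1$-Lipschitz function of $[f]_{3LB}$. By Theorem~\ref{thm:upper}, the mean of the supremum over the swaps is $O(LB\sqrt{\T/m}\log^4m)$. One swap changes the supremum by at most $2/m$, so McDiarmid's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Let $U$ be the supremum of $\frac1m\sum_iy_i[f(\x_i)]_1$ over $f\in\NN_\T$ with $\Sens_A(f)\le L$. Since $L\ge1$, the value $[f]_1$ is a $1$-Lipschitz function of $[f]_L$. So for small $c$, Theorem~\ref{thm:upper} gives $\E U\le1/2$. By McDiarmid's inequality, $\Pr(U\ge1)\le e^{-m/8}$. When $U<1$, no such $f$ fits the labels.
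\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

As in \citet{DG24}, we make the possible pre-activations well separated and define the activation by Lipschitz extension. As in \citet{MS23}, a pre-activation encodes a label vector together with an index into it. To gain the factor $d$, we store a separate label vector of length $\Omega(\T)$ in each of $\Omega(d)$ columns of $W$.

Let $d'=\lfloor d/2\rfloor$, $\T'=\T-d'\ge\T/2$ and $n=\lfloor\T/50\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm k^{-1/2}\}^k$ are at distance less than $1$ with probability at most $e^{-k/8}$. Since $n^2e^{-d'/8}<1$, there are unit vectors $\uu_1,\dots,\uu_n\in\R^{d'}$ at pairwise distances at least $1$.

\begin{lemma}\label{lem:codes}
There are a universal $C\ge1$ and unit vectors $\z_{b,\y}\in\R^{\T'}$, indexed by $b\le d'$ and $\y\in\{\pm1\}^n$, such that:
\begin{enumerate}
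\item their pairwise distances are at least $1$;
\item for at least half of the tuples $Y=(\y_1,\dots,\y_{d'})$, the matrix $V_Y$ with columns $\z_{1,\y_1},\dots,\z_{d',\y_{d'}}$ has $\|V_Y\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the vectors independently and uniformly from $\{\pm\T'^{-1/2}\}^{\T'}$. Item 1 fails with probability at most $(d'2^n)^2e^{-\T/16}$, which is below $1/4$ for large $\T$.

For a fixed $Y$, the matrix $V_Y$ has independent entries, and $d'\le\T'$. Hence $\E\|V_Y\|\le C_0$ for a universal $C_0\ge1$ \citep[Section 4.4]{Ver18}. With $C=8C_0$, the expected fraction of tuples with $\|V_Y\|>C$ is at most $1/8$. So item 2 fails with probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Ignore the last input coordinate if $d$ is odd. For $b\le d'$ and $a\le n$, define
\[
\x_{b,a}=\frac1{\sqrt2}\begin{pmatrix}\e_b\\\uu_a\end{pmatrix},
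\qquad
W_Y=\frac1C\begin{pmatrix}V_Y&0\\0&I_{d'}\end{pmatrix},
\qquad\text{so that}\qquad
W_Y\x_{b,a}=\frac1{\sqrt2\,C}\begin{pmatrix}\z_{b,\y_b}\\\uu_a\end{pmatrix}.
\]
The points $(\z_{b,\y},\uu_a)/(\sqrt2\,C)$, over all triples $(b,\y,a)$, are at pairwise distances at least $1/(\sqrt2\,C)$. The map that sends each of them to the $a$th entry of $\y$ is therefore $2\sqrt2\,C$-Lipschitz. By McShane's theorem it extends to $\psi:\R^\T\to\R$ with the same constant. Set $\Psi=\psi\,\e_1$.

Now $\ip{\e_1,\Psi(W_Y\x_{b,a})}$ is the $a$th entry of $\y_b$, and $\|W_Y\|\le1$ for at least half of the tuples $Y$. So the class realizes at least half of all $\pm1$ patterns on the $N=nd'$ points $\x_{b,a}$. By the Sauer--Shelah lemma, it strongly shatters $\lfloor N/2\rfloor=\Omega(\T d)$ of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}

The network will look up one entry of an $n\times n$ table. The input specifies a row and a column, and each neuron of the second hidden layer stores one row.

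\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $k=\lceil\frac12\log n\rceil$. Let $\rho$ be the even, piecewise-linear function that interpolates $z^2$ at the nodes $0,2^{-k},2^{-k+1},\dots,1$ and equals $1$ for $|z|\ge1$. It is a constant plus a linear combination of $O(\log n)$ ReLUs, and $\rho(z)\ge\min(z^2,1)$. Its slope is $2^{-k}\le n^{-1/2}$ on $[0,2^{-k}]$, and is $3h$ between consecutive nodes $h$ and $2h$. Hence, almost everywhere,
\begin{equation}\label{eq:rho}
\rho'(z)^2\le9\rho(z)+1/n .
\end{equation}
For a table $Y\in\{\pm1\}^{n\times n}$ and $\x,\z\in\R^n$, let
\[
E_a(\x,\z)=\sum_{i=1}^n\rho\big((\x-\e_a)_i\big)+\sum_{b:\,Y_{ab}=-1}\rho(z_b),
\qquad
F_Y=\sum_{a=1}^n\max\Big(\frac12-E_a,\,0\Big).
\]
A first hidden layer of $O(n\log n)$ ReLUs provides all the values $\rho(x_i)$, $\rho(x_i-1)$ and $\rho(z_b)$. The second hidden layer has $n$ ReLUs.

If $E_a<1/2$, then $\|\x-\e_a\|<1/\sqrt2$. These balls are disjoint, so at most one term of $F_Y$ is nonzero at any point. Where the $a$th term is nonzero, \eqref{eq:rho} gives $\|\nabla E_a\|^2\le9E_a+2<9$ almost everywhere. As $F_Y$ is continuous and piecewise linear, it is $3$-Lipschitz on $\R^{2n}$.

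Finally, $F_Y(\e_a,\e_b)$ equals $1/2$ if $Y_{ab}=1$, and $0$ otherwise. So the network $4F_Y(\sqrt2\,\cdot)-1$ is $17$-Lipschitz, and its value at the unit vector $(\e_a,\e_b)/\sqrt2$ is $Y_{ab}$.
\end{proof}

\section{Discussion and Open Questions}

We have determined, up to logarithms, the dimension-free sample complexity of two-layer networks in terms of their width and their Lipschitz constant. With element-wise activations it is proportional to the number of neurons. With a general Lipschitz activation, or with a second hidden layer, it can be of the order of the number of parameters, up to logarithms. The difference comes from Lemma~\ref{lem:sample}: a sum of ridge functions can be subsampled by direction, however strongly its terms cancel.

The main question left open is locality. We measure the Lipschitz constant on all of $\R^d$, and the sensitivity at all noise levels, because Lemma~\ref{lem:riesz} integrates over all large scales. For ReLU networks without biases this is no restriction, since their Lipschitz constants on $\X_B$ and on $\R^d$ are equal. In general we do not know whether a Lipschitz bound on $\X_B$ alone suffices. Corollary~\ref{cor:law} therefore extends the law of robustness to all inputs, but it does not settle the conjecture of \citet{BLN21} in its original form, which measures the Lipschitz constant on the sphere and has no logarithm.

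Two further questions concern the scope of the bound. Corollary~\ref{cor:gen} requires small sensitivity on both the sample and the population, and we do not know whether the sample alone is enough. Also, Theorems~\ref{thm:upper} and~\ref{thm:lower} treat the two extremes, in which the activation acts on single coordinates or on the whole layer. For a fixed activation that acts on blocks of $k$ coordinates, such as max-pooling, it would be interesting to know whether the sample complexity of Lipschitz networks is always $\tilde O(k\T)$ at constant accuracy.

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(2018)]{AGNZ18}
S.~Arora, R.~Ge, B.~Neyshabur and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.

\bibitem[Arriaga and Vempala(2006)]{AV06}
R.~Arriaga and S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 63, 2006.

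\bibitem[Bartlett et~al.(2017)]{BFT17}
P.~Bartlett, D.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.

\bibitem[Bartlett et~al.(2019)]{BHLM19}
P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.

\bibitem[Bubeck et~al.(2021)]{BLN21}
S.~Bubeck, Y.~Li and D.~Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.

\bibitem[Bubeck and Sellke(2021)]{BS21}
S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.

\bibitem[Daniely and Granot(2019)]{DG19}
A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.

\bibitem[Daniely and Granot(2024)]{DG24}
A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024. First posted on arXiv in 2022.

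\bibitem[Duoandikoetxea and Rubio de Francia(1985)]{DR85}
J.~Duoandikoetxea and J.~L. Rubio de Francia. Estimations ind\'ependantes de la dimension pour les transform\'ees de Riesz. \emph{C. R. Acad. Sci. Paris}, 300, 1985.

\bibitem[Golowich et~al.(2018)]{GRS18}
N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.

\bibitem[Karger et~al.(1998)]{KMS98}
D.~Karger, R.~Motwani and M.~Sudan. Approximate graph coloring by semidefinite programming. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Magen and Shamir(2023)]{MS23}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.

\bibitem[Neyshabur et~al.(2015)]{NTS15}
B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

\bibitem[Novak et~al.(2018)]{Novak18}
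R.~Novak, Y.~Bahri, D.~Abolafia, J.~Pennington and J.~Sohl-Dickstein. Sensitivity and generalization in neural networks: an empirical study. \emph{ICLR}, 2018.

\bibitem[O'Donnell(2014)]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Peter(2026)]{Peter26}
T.~J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

\bibitem[Pollack and Roy(1993)]{PR93}
R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Shmalo(2026)]{Shmalo26}
Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

\bibitem[Vardi et~al.(2022)]{VSS22}
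G.~Vardi, O.~Shamir and N.~Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Warren(1968)]{Warren68}
H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.

\bibitem[Wei and Ma(2019)]{WM19}
C.~Wei and T.~Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. \emph{NeurIPS}, 2019.

\bibitem[Wu et~al.(2023)]{WHZ23}
Y.~Wu, H.~Huang and H.~Zhang. A law of robustness beyond isoperimetry. \emph{ICML}, 2023.

\end{thebibliography}
\end{document}
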